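# Scalarized Multipliers in Lipschitz Vector Optimization: Doubly Exponential Discretization with an Inexact Separation Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiplier rule expressed through the derivative of the scalarized Lagrangian, for vector optimization problems on $\mathbb R^d$ with Lipschitz data and cones with nonempty interior. The rule is required up to accuracy $\varepsilon$ for the Goldstein subdifferential, and a feasible starting point with a finite objective gap is given. We show that a randomized method attains it after generating a number of separating functionals that is independent of $d$, of the constraint space and of the cones. This number is doubly exponential in a power of $1/\varepsilon$. We prove that doubly exponential growth is necessary in the worst case if the separation oracle has a tolerance, even an exponentially small one. If the cone is known and an almost everywhere differentiable constraint map is observed in full, the worst-case complexity is singly exponential. In both models the power of $1/\varepsilon$ lies between $1/6$ and $2$, up to a logarithm. The weaker rule in which the functionals are differentiated separately has polynomial complexity.

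*Keywords:* Multiplier rules, scalarization, discretization of cones, Goldstein subdifferential, semi-infinite programming, oracle complexity

## 1. Introduction

Let $Z$ be a real normed space, and let $K\subsetneq Z$ and $C\subsetneq\mathbb R^m$ be closed convex cones with nonempty interiors. We fix $e\in\operatorname{int}K$ and $c\in\operatorname{int}C$, and write $K^+$ and $C^+$ for the positive dual cones. Given Lipschitz maps $f:\mathbb R^d\to\mathbb R^m$ and $g:\mathbb R^d\to Z$, we consider the problem

$$(P)\qquad \text{minimize } f(x)\ \text{ such that }\ g(x)\in-K,$$

where minimality refers to the order induced by $C$.

A multiplier rule for $(P)$ asks for a nonzero pair $(\lambda,\mu)\in C^+\times K^+$ satisfying complementarity and a stationarity condition. For nonsmooth data this condition has two natural forms.

- The *scalarized* form is
$$0\in\partial(\lambda\circ f+\mu\circ g)(x).\tag{1}$$
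- The *termwise* form, for a decomposition $\mu=\sum_i t_i\mu_i$ with $t_i\ge0$ and $\mu_i\in K^+$, is
$$0\in\partial(\lambda\circ f)(x)+\sum_i t_i\,\partial(\mu_i\circ g)(x).\tag{2}$$

Form (1) is the stronger one and does not depend on a decomposition. For finitely many scalar constraints it is Clarke's rule [6, Theorem 6.1.1].

Khan and Sama [13] studied rules of both kinds for contingent epiderivatives. They pointed out that a nonempty interior of $K$ does not suffice for the scalarized rule in infinite dimensions. Their remedy was to assume that $K$ has nonempty weak interior, in which case finitely many functionals discretize the constraint exactly. As they observed, this excludes every pointed cone in an infinite-dimensional space. They also suggested that derivatives of scalarized maps might be easier to handle numerically.

This raises two questions. Can an arbitrary solid cone be discretized well enough to produce scalarized multipliers? If so, how many functionals are needed?

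We answer both for the approximate version of (1), in which the Goldstein subdifferential of radius $\delta$ must contain a vector of norm at most $\varepsilon$. The data are normalized to be $1$-Lipschitz, a feasible point with objective gap $\Delta$ is given, and methods may be randomized. For fixed $\delta$ and $\Delta$, the results are as follows.

| Rule | Access to the constraint | Upper bound | Worst-case lower bound |
|---|---|---|---|
| (1) | Separation oracle | $\exp\exp O(\varepsilon^{-2}\log(2/\varepsilon))$ | $\exp\exp\Omega(\varepsilon^{-1/6})$ |
| (1) | $K$ known, $g$ and $Dg$ observed | $\exp O(\varepsilon^{-2}\log(2/\varepsilon))$ | $\exp\Omega(\varepsilon^{-1/6})$ |
| (2) | Separation oracle | Polynomial in $1/\varepsilon$ | |

The upper bounds do not depend on $d$, $m$, $Z$ or the cones. Those for the separation oracle allow a tolerance up to $\varepsilon\delta/8$, and the second row assumes that $g$ is differentiable almost everywhere. The lower bounds use high dimensions, a linear objective and a nonnegative orthant. The first of them needs an oracle tolerance, which may be as small as $\exp(-\Omega(\varepsilon^{-1/3}))$.

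The closest result known to us is due to Grimmer and Jia [12]. For finitely many Lipschitz inequalities, they reach the approximate form of (2) in $O(\delta^{-1}\varepsilon^{-3})$ evaluations, up to logarithms, building on [8, 11, 18]. The third row of the table adapts their argument. The first two rows show that no polynomial bound, uniform in the number of constraints, is possible for (1).

Other known lower bounds are of a different kind. For unconstrained problems they are polynomial [14], or exponential in $d$ for deterministic methods [9]. Adaptive discretization is classical in semi-infinite programming [3]; see [1] for nonsmooth data and [17] for an example requiring exponentially many points in $d$ for global optimization. We know of no earlier dimension-free bound for (1) with general solid cones.

Section 2 fixes the models and collects two tools. Sections 3 and 4 prove the upper bounds (Theorems 3.1 and 4.2). Section 5 proves both lower bounds from one construction (Theorems 5.6 and 5.8).

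## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $B(x,\delta)$ for the closed ball. The Goldstein subdifferential of a Lipschitz function $\varphi$ is

$$\partial_\delta\varphi(x)=\operatorname{co}\bigcup_{y\in B(x,\delta)}\partial\varphi(y),$$

where $\partial$ is Clarke's generalized gradient. It contains every gradient of $\varphi$ at a point of $B(x,\delta)$. By [6, Theorem 2.5.1], if $|u|=1$ and $\langle\nabla\varphi,u\rangle\le-a$ almost everywhere on a neighborhood of $B(x,\delta)$, then $\operatorname{dist}(0,\partial_\delta\varphi(x))\ge a$.

The set of normalized multipliers

$$\mathcal B=\{(\lambda,\mu)\in C^+\times K^+:\lambda(c)+\mu(e)=1\}$$

is convex and weak* compact. For $b=(\lambda,\mu)\in\mathcal B$, put $L_b=\lambda\circ f+\mu\circ g$. We fix $\delta>0$ and $0<\varepsilon<1$, and make two assumptions.

**(A1)** Every $L_b$, $b\in\mathcal B$, is $1$-Lipschitz. This can be arranged by scaling $f$ and $g$.

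**(A2)** A feasible point $x^0$ is given. For some $\Delta>0$, no $x$ satisfies both $g(x)\in\delta e-K$ and $f(x)\in f(x^0)-\Delta c-C$.

**Definition 2.1.** Let $\mathcal B_x=\{(\lambda,\mu)\in\mathcal B:|\mu(g(x))|\le\delta\}$. We call $(x,b)$ a *$(\delta,\varepsilon)$-pair* if

$$g(x)\in\delta e-K,\qquad b\in\mathcal B_x,\qquad \operatorname{dist}(0,\partial_\delta L_b(x))\le\varepsilon .$$

**Definition 2.2.** A *separation oracle with tolerance* $\eta\ge0$, called at $x$, either returns some $\mu\in K^+$ with $\mu(e)=1$ and $\mu(g(x))>0$, or accepts $x$. It may accept only if $g(x)\in\eta e-K$.

A *discretization method* knows $C$ and may call this oracle. It may also evaluate $f$, and evaluate $\lambda\circ f+\mu\circ g$ and its gradient whenever $\mu$ is a nonnegative combination of functionals already returned. Its final multiplier $\mu$ must be such a combination.

Throughout, we count queries and not arithmetic operations.

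Let $\varphi$ be $1$-Lipschitz. Let $\zeta$ and $\tau$ be independent and uniform on $B(0,\theta)$ and $[0,1]$, and put $\varphi_\theta=\mathbb E\,\varphi(\cdot+\zeta)$. The theorems of Rademacher and Fubini give

$$\mathbb E\langle\nabla\varphi(z+\tau w+\zeta),w\rangle=\varphi_\theta(z+w)-\varphi_\theta(z),\qquad |\varphi_\theta-\varphi|\le\theta.\tag{3}$$

Our first tool is the norm reduction step of [8, 18].

**Lemma 2.3.** *Let $\varphi$ be $1$-Lipschitz, $\varepsilon<|v|\le1$, $u=-v/|v|$ and $r>0$. Suppose that*
$$\varphi(z+ru)-\varphi(z)>-\varepsilon r/2.$$
*With at most $16/\varepsilon$ gradient evaluations on average, all within distance $r/16$ of $[z,z+ru]$, one finds a gradient $\xi$ and a point $v'\in[v,\xi]$ with $|v'|^2\le|v|^2-\varepsilon^4/64$.*

*Proof.* Sample $\xi$ as in (3), with $w=ru$ and $\theta=\varepsilon r/16$. Then $\mathbb E\langle\xi,u\rangle>-5\varepsilon/8$. Since $\langle\xi,u\rangle\le1$, the event $\langle\xi,u\rangle>-3\varepsilon/4$ has probability at least $\varepsilon/16$. Sample until it occurs. Then $\langle\xi,v\rangle\le\frac34|v|^2$, so for $\alpha=|v|^2/16$,

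$$|v+\alpha(\xi-v)|^2\le|v|^2-\tfrac\alpha2|v|^2+4\alpha^2=|v|^2-|v|^4/64.\qquad\square$$

Our second tool is a variant of the tree forecasts used for swap regret and calibration [7, 10, 15, 16]. Put

$$n=\lceil8/\varepsilon\rceil,\qquad h=\lceil256/\varepsilon^2\rceil .$$

A *node* is a nonempty word of length at most $h$ over $\{1,\dots,n\}$, and a *leaf* is a node of length $h$. The number $M$ of nodes is at most $2n^h$. We write $s|l$ for the prefix of $s$ of length $l$. Nodes are listed in post-order: siblings appear from left to right, and each node follows all its descendants.

Suppose that a vector $u_s\in B(0,1)$ is attached to every node. Let $u_s^-$ be the vector attached to the preceding sibling of $s$, or $0$ if there is none. For a leaf $s$, define

$$w_s=\frac1h\sum_{l=1}^hu^-_{s|l},\qquad \bar w_s=\frac1h\sum_{l=1}^hu_{s|l}.$$

The vector $w_s$ involves only nodes that precede $s$.

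**Lemma 2.4.** *For a uniformly random leaf $s$, we have $\mathbb E|w_s-\bar w_s|\le\varepsilon/4$.*

*Proof.* Put $\xi_l=u_{s|l}-u^-_{s|l}$. The sum of these differences over a family of siblings telescopes. Hence the conditional mean of $\xi_l$, given the first $l-1$ letters, has norm at most $1/n$. After subtracting these means, we obtain orthogonal martingale differences with second moments at most $4$. Therefore

$$\mathbb E|w_s-\bar w_s|\le 1/n+2/\sqrt h\le\varepsilon/4.\qquad\square$$

## 3. Discretization of the Cone

The following result requires no condition on $K$ beyond a nonempty interior.

**Theorem 3.1.** *Assume (A1) and (A2), and let the separation oracle have tolerance $\eta\le\varepsilon\delta/8$. There is a randomized discretization method that almost surely finds a $(\delta,\varepsilon)$-pair. Both its number of oracle calls and its expected number of evaluations are at most*

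$$(1+\Delta/\delta)\exp\exp\big(A\varepsilon^{-2}\log(2/\varepsilon)\big),$$

*where $A$ is an absolute constant.*

*Proof.* Put $\ell=\delta/2$ and $r=\ell/h$. The method works in phases. Each phase has a center $x$ with $g(x)\in\eta e-K$, and the first center is $x^0$.

*Testing a point.* A point $y\in B(x,\ell)$ is tested as follows.

If $f(y)\notin f(x)-\frac{\varepsilon\ell}4c-C$, separation provides $\lambda\in C^+$ with $\lambda(c)=1$ and $\lambda(f(y)-f(x))>-\varepsilon\ell/4$. We put $b=(\lambda,0)$.

Otherwise we call the oracle at $y$. If it accepts, a new phase starts with center $y$. If it returns $\mu$, we put $b=(0,\mu)$. In that case $\mu(g(y))>0$, and hence $-\ell<\mu(g(x))\le\eta\le\varepsilon\ell/4$.

Thus every test either ends the phase or produces

$$b\in\mathcal B_x\quad\text{with}\quad L_b(y)-L_b(x)>-\varepsilon\ell/4.\tag{4}$$

By (A2), there are at most $1+8\Delta/(\varepsilon\delta)$ phases.

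*Building the tree.* Within a phase, we visit the nodes in post-order.

- At a leaf $s$, we test $y_s=x+\ell w_s$ and call the result $b_s$.
- At any other node $s$, we let $b_s$ be the mean of the multipliers of its children.

In both cases $b_s\in\mathcal B_x$. Let $v_s$ be the gradient of $L_{b_s}$ at a uniformly random point of $B(x,\delta)$. If $|v_s|\le\varepsilon$, now or after a later update, we stop and output $(x,b_s)$. Otherwise we put $u_s=-v_s/|v_s|$.

Suppose that all nodes have been built. Define $z_\emptyset=x$ and $z_s=z_{s'}+ru_s$, where $s'$ is $s$ without its last letter. We claim that some node satisfies

$$L_{b_s}(z_s)-L_{b_s}(z_{s'})>-\varepsilon r/2.\tag{5}$$

Assume the contrary, and let $s$ be a uniformly random leaf. The conditional mean of $b_s$ given $s|l$ is $b_{s|l}$, and $L_b$ is affine in $b$. Therefore

$$\mathbb E\big[L_{b_s}(z_s)-L_{b_s}(x)\big]=\sum_{l=1}^h\mathbb E\big[L_{b_{s|l}}(z_{s|l})-L_{b_{s|l}}(z_{s|(l-1)})\big]\le-\varepsilon\ell/2 .$$

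Since $z_s=x+\ell\bar w_s$, Lemma 2.4 and (A1) give

$$\mathbb E\big[L_{b_s}(y_s)-L_{b_s}(x)\big]\le-\varepsilon\ell/4.$$

This contradicts (4) and proves the claim.

*Updating the tree.* Choose a node $s$ satisfying (5), and replace $v_s$ by the vector supplied by Lemma 2.3. All sampled points lie in $B(x,\delta)$, so the new $v_s$ still belongs to $\partial_\delta L_{b_s}(x)$. Update $u_s$, discard all nodes after $s$, and build them again. The multiplier $b_s$ and all earlier nodes are unchanged. Repeat until the phase ends.

*Counting.* Give each node a counter recording its updates since it was last built. By Lemma 2.3, no counter exceeds $I=\lceil64\varepsilon^{-4}\rceil$. An update increases one counter and resets only later ones. Hence the vector of counters increases lexicographically, and a phase has at most $(I+1)^M$ rounds.

Each round uses at most $M$ oracle calls and $O(M+1/\varepsilon)$ evaluations on average. Since $\log M=O(\varepsilon^{-2}\log(2/\varepsilon))$, the stated bound follows. The method stops only at a $(\delta,\varepsilon)$-pair. $\square$

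**Remark 3.2.** Suppose that $x^0$ is a weak minimizer and $\eta=0$. No test can then end the first phase. Thus every weak minimizer belongs to a $(\delta,\varepsilon)$-pair, for every solid cone and all $\delta,\varepsilon$.

The termwise rule is much cheaper. The next argument is essentially that of [12].

**Proposition 3.3.** *Under the hypotheses of Theorem 3.1, $O((1+\Delta/\delta)\varepsilon^{-5})$ oracle calls suffice to find $x$ with $g(x)\in\delta e-K$, multipliers $b_i\in\mathcal B_x$ and convex weights $t_i$ such that*

$$\operatorname{dist}\Big(0,\sum_it_i\,\partial_\delta L_{b_i}(x)\Big)\le\varepsilon .$$

*The expected number of evaluations is $O((1+\Delta/\delta)\varepsilon^{-6})$.*

*Proof.* Use the same phases, but keep a single vector $v$. Initialize it as a gradient of some $L_{(\lambda,0)}$ in $B(x,\delta)$. While $|v|>\varepsilon$, test $x-\ell v/|v|$. If the phase continues, apply Lemma 2.3 with $r=\ell$ to the function $L_b$ given by (4).

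The vector $v$ remains in a set of the required form, and each phase has at most $I+1$ tests. $\square$

## 4. A Multiplier Rule for Fully Observed Data

In this section $K$ is known, and an evaluation returns $f$, $g$ and their derivatives. We assume that $g$ is differentiable almost everywhere. This is automatic when $Z$ is finite-dimensional or is a Banach space with the Radon–Nikodým property.

For an absolutely continuous probability measure $\sigma$ on $B(x,\delta)$, put

$$a_\sigma(b)=\int\nabla L_b\,d\sigma .$$

Sampling need not estimate $a_\sigma(b)$ uniformly in $b$. It nevertheless gives a direction that works for all $b$.

**Lemma 4.1.** *Let $x$ be feasible and let $q$ be a positive integer. Using $q\lceil64/\varepsilon^2\rceil$ samples from $\sigma$, one obtains either a $(\delta,\varepsilon)$-pair $(x,b)$ or a vector $u\in B(0,1)$. The probability of obtaining a vector that violates*

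$$\langle a_\sigma(b),u\rangle\le-\varepsilon/2\quad\text{for all }b\in\mathcal B_x\tag{6}$$

*is at most $16/(q\varepsilon^2)$.*

*Proof.* In one trial, draw $\lceil64/\varepsilon^2\rceil$ points, and let $\hat a(b)\in\partial_\delta L_b(x)$ be the mean of the gradients of $L_b$ there. The map $\hat a$ is affine and weak* continuous. Thus $\hat a(\mathcal B_x)$ is a nonempty compact convex set. Let $v$ be its point of least norm.

If $|v|\le\varepsilon$, the trial has found a pair, and we set $\hat u=0$. Otherwise we set $\hat u=-v/|v|$, so that $\langle\hat a(b),\hat u\rangle\le-\varepsilon$ on $\mathcal B_x$.

Run $q$ independent trials. If none finds a pair, return the mean $u$ of the vectors $\hat u$.

Let $p$ be the probability that one trial finds a pair. If $p\ge1/8$, a vector is returned with probability at most $(7/8)^q\le7/q$. If $p<1/8$, then for each fixed $b\in\mathcal B_x$,

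$$\langle a_\sigma(b),\mathbb E\hat u\rangle\le-(1-p)\varepsilon+\mathbb E|\hat a(b)-a_\sigma(b)|\le-3\varepsilon/4 .$$

The vector $\mathbb E\hat u$ does not depend on $b$. Hence (6) holds whenever $|u-\mathbb E\hat u|\le\varepsilon/4$, and Chebyshev's inequality completes the proof. $\square$

We combine this lemma with the tree, in the spirit of Blackwell's approachability theory [2].

**Theorem 4.2.** *Assume (A1) and (A2). Suppose that $K$ is known and $g$ is differentiable almost everywhere. A randomized method finds a $(\delta,\varepsilon)$-pair with a feasible point $x$, using on average at most*

$$(1+\Delta/\delta)\exp\big(A\varepsilon^{-2}\log(2/\varepsilon)\big)$$

*evaluations of $f$, $g$ and their derivatives. Here $A$ is an absolute constant.*

*Proof.* Put $\ell=\delta/2$, $\theta=\varepsilon\ell/16$ and $q=\lceil32M/\varepsilon^2\rceil$. Starting from a feasible $x$, we construct a polygonal path while visiting the nodes in post-order.

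At a leaf $s$, append a segment with increment $\ell n^{-h}w_s$. Let $\sigma_s$ be the law of a uniform point of this segment plus an independent uniform point of $B(0,\theta)$. At any other node, let $\sigma_s$ be the mean of the measures of its children. All these measures are supported in $B(x,\delta)$.

At every node, apply Lemma 4.1 to $\sigma_s$. Stop if it gives a pair, and otherwise call the resulting vector $u_s$. With probability at least $1/2$, no returned vector violates (6).

Suppose that this event occurs and no pair is found. Let $x'$ be the endpoint of the path. For $b\in\mathcal B_x$, averaging over the leaves gives

$$\mathbb E_s\langle a_{\sigma_s}(b),\bar w_s\rangle=\frac1h\sum_{l=1}^h\mathbb E_s\langle a_{\sigma_{s|l}}(b),u_{s|l}\rangle\le-\varepsilon/2 .$$

Summing (3) along the path and using Lemma 2.4, we obtain

$$L_b(x')-L_b(x)\le\ell\,\mathbb E_s\langle a_{\sigma_s}(b),w_s\rangle+2\theta\le-\varepsilon\ell/8 .$$

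Taking $b=(\lambda,0)$ shows that $f(x')\in f(x)-\frac{\varepsilon\ell}8c-C$.

Now let $\mu\in K^+$ with $\mu(e)=1$. If $\mu(g(x))\ge-\delta$, the same estimate gives $\mu(g(x'))\le0$. If $\mu(g(x))<-\delta$, this follows from (A1). Thus $x'$ is feasible.

The method checks these two properties of $x'$. It moves to $x'$ if they hold, and repeats the construction otherwise. By (A2), the expected number of constructions is at most $2+32\Delta/(\varepsilon\delta)$. Each costs $O(M^2\varepsilon^{-4})$ evaluations. $\square$

## 5. Sharpness of the Estimates

We construct a long list of constraints with two properties. They can be discovered only one at a time, and every convex combination that omits the last one has a uniform descent direction. The first property follows the usual strategy of hiding a chain of coordinates; see [5]. The second is the main difficulty.

The notation of this section is independent of the tree used above. Fix an even integer $k\ge6$ and put $H=2^{k/2-1}$.

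We begin with a combinatorial lemma. Its passage from integers to heights in a binary tree is familiar from the interior point problem in differential privacy [4].

Let $\lceil\alpha\rceil_l$ and $\lfloor\alpha\rfloor_l$ denote rounding up and down to a multiple of $2^l$. Define

$$U(\alpha)=\{\lceil\alpha\rceil_l:0\le l<k/2\},\qquad V(\alpha)=\{\lfloor\alpha\rfloor_l:0\le l<k/2\}.$$

For integers $0\le\alpha\le\beta<H$,

$$U(\alpha)\cap V(\beta)\cap[\alpha,\beta]\ne\emptyset.\tag{7}$$

Indeed, take the largest $l<k/2$ for which $[\alpha,\beta]$ contains a multiple of $2^l$. This multiple is unique, so it equals both $\lceil\alpha\rceil_l$ and $\lfloor\beta\rfloor_l$.

**Lemma 5.1.** *For integers $1\le\alpha\le\beta<2^H$ there are sets $G(\alpha,\beta)\subset[\alpha,\beta]$ and $S^\pm(\alpha,\beta)$, each of at most $k$ integers, with the following properties. All indices range over $[1,2^H)$.*

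1. *For each $t\ge\beta$, the set $G(\omega,t)$ meets $S^+(\alpha,\beta)$ either for all $\omega\in[\alpha,\beta]$ or for all $\omega\le\alpha$.*
2. *For each $t\le\alpha$, the set $G(t,\omega)$ meets $S^-(\alpha,\beta)$ either for all $\omega\in[\alpha,\beta]$ or for all $\omega\ge\beta$.*

*Proof.* Let $v(\alpha,\beta)<H$ be the largest $l$ for which $[\alpha,\beta]$ contains a multiple of $2^l$. Writing $j=v(\alpha,\beta)$, put

$$G(\alpha,\beta)=\{\lceil\alpha\rceil_l,\lfloor\beta\rfloor_l:l\in V(j)\},$$

$$S^+(\alpha,\beta)=\{\lceil\beta\rceil_l:l\in U(j+1)\}\cup\{\lfloor\beta\rfloor_l:l\in U(j)\}.$$

Let $t\ge\beta$. Suppose first that $j'=v(\beta,t)>j$. Then $v(\omega,t)=j'$ for every $\omega\in[\alpha,\beta]$. By (7), choose $l\in U(j+1)\cap V(j')$. Since $[\alpha,\beta]$ contains no multiple of $2^l$, we have $\lceil\omega\rceil_l=\lceil\beta\rceil_l$. This number belongs to both sets.

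Suppose next that $v(\beta,t)\le j$. The unique multiple of $2^j$ in $[\alpha,t]$ then lies in $[\alpha,\beta]$. For $\omega\le\alpha$, we have $v(\omega,t)\ge j$, so we may choose $l\in U(j)\cap V(v(\omega,t))$. Since $l\ge j$, we have $\lfloor t\rfloor_l=\lfloor\beta\rfloor_l$. Again this number belongs to both sets.

This proves the first property. The second follows by the reflection $\alpha\mapsto2^H-\alpha$, which respects the definition of $G$. $\square$

Let $N<2^H$ be a positive integer. From now on we discard elements of $S^\pm$ outside $[1,N]$. Set

$$\eta=2^{-k^2},\quad D=1024k^2,\quad J=1027k^2,\quad\rho=2^{-D}\eta,\quad R=7/\eta,\quad\kappa=\frac1{4J^2}.$$

Take an alphabet of $W$ letters, with $W$ to be chosen later. The space $\mathbb R^d$ has one coordinate for each word of length less than $N$, including the empty word, and one further coordinate $x_*$. For a word $\nu$ of length $N$ and $1\le i\le N$, let $\nu[i]$ be its prefix of length $i-1$.

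Fix a *hidden word* $\pi$ of length $N$, and define

$$y_i=x_{\pi[i]},\qquad \hat y_i=\operatorname{sgn}(y_i)(|y_i|-\rho)_+,\qquad r_t^2=\sum_{i\ge t}\hat y_i^2,\qquad \tilde r_t^2=\rho^2+r_t^2 .$$

Each constraint will combine two functions. The first supplies a slope once the later hidden coordinates are large. For $\omega\le N$, put

$$T_\omega=\frac1{\tilde r_\omega^2}\sum_{t\ge\omega}\hat y_t^2\sum_{i\in G(\omega,t)}y_i+8k(\tilde r_\omega^+-\tilde r_\omega^-),$$

where $(\tilde r_\omega^\pm)^2=\rho^2+\sum_{i\ge\omega}((\pm\hat y_i)_+)^2$. Put $T_{N+1}=0$.

**Lemma 5.2.** *For $\omega\le N$, the function $T_\omega$ is $25k$-Lipschitz, vanishes where $r_\omega=0$, and satisfies*

$$\frac{\partial T_\omega}{\partial y_i}\ \ge\sum_{t\ge\omega:\ i\in G(\omega,t)}\frac{\hat y_t^2}{\tilde r_\omega^2}\ \ge0.\tag{8}$$

*If $|y_i|<\rho$ for all $i>j$, then locally $T_\omega$ is unchanged when these $y_i$ are replaced by $0$.*

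*Proof.* Let $\phi_t=\sum_{i\in G(\omega,t)}y_i$, and let $A_\omega$ be the first term of $T_\omega$. Then $|\phi_t|\le k(r_\omega+\rho)\le2k\tilde r_\omega$, and hence $|A_\omega|\le2k\tilde r_\omega$.

The function $T_\omega$ is continuously differentiable and involves only $y_i$ with $i\ge\omega$. For these $i$, the derivative of $A_\omega$ equals the sum in (8) plus

$$2\hat y_i(\phi_i-A_\omega)/\tilde r_\omega^2 .$$

This error has absolute value at most $8k|\hat y_i|/\tilde r_\omega$. The derivative of $\tilde r_\omega^+-\tilde r_\omega^-$ is at least $|\hat y_i|/\tilde r_\omega$, which proves (8).

The three contributions to the gradient have norms at most $k$, $8k$ and $16k$. The remaining assertions follow from the definition and the inclusion $G(\omega,t)\subset[\omega,t]$. $\square$

The second function has very small amplitude. It supplies a slope while the later hidden coordinates are small.

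Let $\Gamma=(\Gamma_1,\dots,\Gamma_N)$ be a list of sets, each containing at most $k$ words of length less than $N$. For $s\in\{2\rho,4\rho,\dots,2^D\rho\}$, define

$$\theta_t^s=(1-r_t^2/s^2)_+,\qquad\theta_0^s=0,\qquad p_t^s=(\theta_t^s)^2-(\theta_{t-1}^s)^2 .$$

The weights $p_t^s$ are nonnegative and have sum at most $1$. Put

$$\phi_t^s=\sum_{a\in\Gamma_t}\max\{-2s,\min\{x_a,2s\}\},\qquad P_\Gamma=\frac1D\sum_s\sum_{t=1}^Np_t^s\phi_t^s .$$

**Lemma 5.3.** *The function $P_\Gamma$ is $17k$-Lipschitz and satisfies $|P_\Gamma|\le2k\eta$. Almost everywhere,*

$$\nabla P_\Gamma=\frac1D\sum_s\sum_tp_t^s\nabla\phi_t^s+E,\qquad\|E\|_\infty\le\frac{32k}D.\tag{9}$$

*Proof.* The bound on $|P_\Gamma|$ follows from $|\phi_t^s|\le2ks$.

Fix $s$, omit it from the notation, and set $\phi_{N+1}=0$. We have $\sum_tp_t\phi_t=\sum_t\theta_t^2(\phi_t-\phi_{t+1})$. Differentiating the weights with respect to $y_i$ and summing by parts gives

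$$E_i^s=-\frac{4\hat y_i}{s^2}\sum_{t\le i}\theta_t(\phi_t-\phi_{t+1})=-\frac{4\hat y_i}{s^2}\Big(\sum_{t\le i}(\theta_t-\theta_{t-1})\phi_t-\theta_i\phi_{i+1}\Big).$$

Since $\theta_t$ is nondecreasing in $t$, we obtain $|E_i^s|\le16k\,\theta_i|\hat y_i|/s$. This vanishes unless $r_i<s$. Consequently $|E^s|\le16k$, which gives the Lipschitz bound. Moreover,

$$\sum_s|E_i^s|\le16k\sum_{s>|\hat y_i|}\frac{|\hat y_i|}s\le32k,$$

because the scales are dyadic. This proves (9). $\square$

We use two families of functions. Each index $\nu$ has a *rank* $\omega(\nu)\in[1,N+1]$ and a list $\Gamma(\nu)$.

**Family I.** Here $N=2^H-1$. The indices are $1,\dots,N+1$, and each is its own rank. For the index $\omega$, put
$$\Gamma_t=\{\pi[i]:i\in G(t,\omega)\}\quad\text{if }t\le\omega\le N,$$
and $\Gamma_t=\emptyset$ otherwise.

**Family II.** Here $N=H-1$. The indices are all words $\nu$ of length $N$. The rank of $\nu$ is the first position where it differs from $\pi$, and $\pi$ has rank $N+1$. Put
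$$\Gamma_t=\{\nu[i]:i\in U(t),\ i\le N\}.$$
Note that $\nu[i]=\pi[i]$ whenever $i\le\omega(\nu)$.

In both families, define

$$F_\nu=\frac{T_{\omega(\nu)}+\kappa P_{\Gamma(\nu)}}{42k}.$$

These functions are $1$-Lipschitz, vanish at $0$ and do not depend on $x_*$. With the convention $r_{N+1}=0$, they satisfy

$$|F_\nu|\le\eta\quad\text{wherever }r_{\omega(\nu)}=0.\tag{10}$$

The next proposition is the main step.

**Proposition 5.4.** *In either family, let $\bar F$ be a convex combination of functions of rank at most $N$. There is a unit vector $u$ with $u_*=0$ such that*

$$\langle\nabla\bar F(x),u\rangle\ge\gamma:=\frac1{5376\,k^2J^2}\quad\text{for almost every }|x|<R.$$

*Proof.* Choose an index at random according to the convex weights, and let $\Omega$ be its rank. Put $q_0=1$. For $1\le i\le2J$, let $q_i$ be the least integer with $\mathbb P(\Omega\le q_i)\ge i/(4J)$. Then

$$\mathbb P(q_{i-1}\le\Omega\le q_i)\ge1/(4J).\tag{11}$$

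Write $q=q_{2J}$, and let $q'$ be the least integer with $\mathbb P(\Omega\le q')\ge3/4$. The events $q\le\Omega\le q'$ and $\Omega\ge q'$ each have probability at least $1/4$.

Set $S_0=S^-(q,q')$ in Family I, and $S_0=V(q)\setminus\{0\}$ in Family II. By Lemma 5.1(2) in the first case, and by (7) in the second, every $t\le q$ satisfies

$$\mathbb P\big(\Gamma_t\text{ contains some }\pi[i]\text{ with }i\in S_0,\ i\ge t\big)\ge1/4.\tag{12}$$

Let $e_i$ be the unit vector of the coordinate $y_i$, and put

$$u'=\sum_{i\in S_0}e_i+\frac1J\sum_{l=1}^J\ \sum_{i\in S^+(q_{2l-1},q_{2l})}e_i .$$

This vector is nonnegative and nonzero, and $\|u'\|_1\le2k$. By (8) and (9), almost everywhere,

$$\langle\nabla T_\Omega,u'\rangle\ge0,\qquad\langle\nabla P_\Gamma,u'\rangle\ge-64k^2/D=-1/16.\tag{13}$$

We distinguish two cases.

*Case 1: $r_q\le\rho$.* For every scale $s$,
$$\sum_{t\le q}p_t^s=(\theta_q^s)^2\ge1/2.$$
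If $p_t^s>0$, then $r_t<s$. Hence $|y_i|<2s$ for all $i\ge t$, and these coordinates are not truncated in $\phi_t^s$. It follows from (9) and (12) that

$$\mathbb E\langle\nabla P_\Gamma,u'\rangle\ge\frac12\cdot\frac14-\frac1{16}=\frac1{16}.$$

*Case 2: $r_q>\rho$.* Since $|x|<R$,
$$\tilde r_{q_0}/\tilde r_{q_{2J}}\le8/(\eta\rho)\le2^J.$$
Thus $\tilde r_{q_{2l-2}}\le2\tilde r_{q_{2l}}$ for some $l\in[1,J]$.

Fix $t\ge q_{2l}$. By (11) and Lemma 5.1(1), with probability at least $1/(4J)$ the rank $\Omega$ lies in $[q_{2l-2},q_{2l}]$ and $G(\Omega,t)$ meets $S^+(q_{2l-1},q_{2l})$. For such ranks, $\tilde r_\Omega\le2\tilde r_{q_{2l}}$. Using (8) and $r_{q_{2l}}\ge r_q>\rho$, we obtain

$$\mathbb E\langle\nabla T_\Omega,u'\rangle\ge\frac1J\cdot\frac1{4J}\sum_{t\ge q_{2l}}\frac{\hat y_t^2}{4\tilde r_{q_{2l}}^2}\ge\frac1{32J^2}.$$

In both cases, (13) and $\kappa=1/(4J^2)$ give

$$\mathbb E\langle\nabla T_\Omega+\kappa\nabla P_\Gamma,u'\rangle\ge\frac1{64J^2}.$$

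Take $u=u'/|u'|$ and use $|u'|\le2k$. $\square$

We now turn either family into an instance of $(P)$. Let $C=\mathbb R_+$ and $c=1$. Let $K$ be the nonnegative orthant with one coordinate for each index, and let $e=(1,\dots,1)$. Denoting by $\Pi$ the projection onto $B(0,R)$, put

$$f(x)=-x_*,\qquad\psi(x)=|x_*|+\eta|x|-1,\qquad g_\nu(x)=\tfrac13\big(\psi(x)-F_\nu(\Pi x)\big).\tag{14}$$

Assumption (A1) holds, and $x^0=0$ is strictly feasible. Take $\delta=1$. By (10), the inequality $g_\nu(x)\le1$ for the index of rank $N+1$ implies

$$|x_*|+\eta|x|\le5.\tag{15}$$

Hence (A2) holds with $\Delta=6$.

Given a sufficiently small $\varepsilon$, let $k$ be the largest even integer for which $\gamma\ge20\varepsilon$. Since $\gamma$ is a constant multiple of $k^{-6}$, the integer $k$ has order $\varepsilon^{-1/6}$. Also $\eta\le\gamma/12$.

**Lemma 5.5.** *With this choice of $k$, every $(1,\varepsilon)$-pair for (14) gives weight greater than $\varepsilon$ to the constraint of rank $N+1$.*

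*Proof.* Suppose that $(x,b)$ is a pair for which this weight is at most $\varepsilon$. By (15), $B(x,1)$ lies in the interior of $B(0,R)$, where $\Pi$ is the identity.

If $\lambda\ge1/2$, then almost everywhere in that interior,
$$\partial L_b/\partial x_*\le-\lambda+\tfrac23(1-\lambda)\le-\tfrac16.$$

If $\lambda<1/2$, the constraints of rank at most $N$ have total weight at least $1/3$. Normalize their weights and take $u$ from Proposition 5.4. Almost everywhere in the same set,

$$\langle\nabla L_b,u\rangle\le\tfrac13(\eta+\varepsilon-\gamma/3)\le-\tfrac43\varepsilon .$$

In either case $\operatorname{dist}(0,\partial_1L_b(x))>\varepsilon$, a contradiction. $\square$

We can now prove that the double exponential in Theorem 3.1 is necessary.

**Theorem 5.6.** *There are absolute constants $c_0,\varepsilon_0>0$ with the following property. For every $0<\varepsilon<\varepsilon_0$ and every positive integer $Q$, there is a finite family of instances of $(P)$, in a dimension depending on $\varepsilon$ and $Q$, such that:*

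1. *$f$ is scalar and linear, $K$ is a nonnegative orthant, and (A1), (A2) hold with $\delta=1$ and $\Delta=6$.*
2. *Each instance has a separation oracle with tolerance $\exp(-c_0\varepsilon^{-1/3})$.*
3. *Every randomized discretization method that makes at most $Q$ queries and receives fewer than*
$$\exp\exp(c_0\varepsilon^{-1/6})$$
*distinct functionals has, on some instance, probability at most $1/10$ of finding a $(1,\varepsilon)$-pair.*

*This holds even if each evaluation reveals the evaluated function on an arbitrarily small neighborhood of the query.*

*Proof.* Use Family I, with $\pi$ uniformly random.

*The oracle.* At a query $x$, compute the hidden coordinates of $\Pi x$. Let $t$ be the last index with $\hat y_t\ne0$, or $0$ if there is none.

- If $g_\omega(x)>0$ for some $\omega\le t$, return the coordinate functional of the least such $\omega$.
- Otherwise, if $\psi(x)>\eta$, return the functional $t+1$.
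- Otherwise, accept.

By (10), $|3g_\omega(x)-\psi(x)|\le\eta$ for all $\omega>t$. This is therefore a valid oracle with tolerance $\eta$.

*A simulated run.* Fix the random seed of the method. Let $j$ be the maximum of $1$ and the indices returned so far. While $j\le N$, answer each query with $y_i$ replaced by $0$ for $i>j$. Stop the simulation if the index $N+1$ is returned.

These answers depend only on the first $j-1$ letters of $\pi$, and $j$ increases by at most one per query. Conditional on the history and those letters, the letter $\pi_j$ is therefore uniform.

Call a query *lucky* if a hidden coordinate of $\Pi x$ with index $i>j$ has absolute value at least $\rho$. At most $R^2/\rho^2$ coordinates of $\Pi x$ are that large. Each is compatible with at most one value of $\pi_j$. Thus some simulated query is lucky with probability at most $QR^2/(\rho^2W)$. Choose $W$ so that this is at most $1/10$.

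*Comparison with the real run.* Suppose that no query is lucky. Evaluations involve only constraints $\omega\le j$. For these, Lemma 5.2 and the inclusion $G(t,\omega)\subset[t,\omega]$ show that the real and simulated functions agree near the query. The oracle answers agree as well.

The functional $N+1$ can then be returned only after each of $2,\dots,N$. A method receiving fewer than $N$ functionals cannot give it positive weight, and so fails by Lemma 5.5.

Averaging over the seed and over $\pi$ gives an instance with success probability at most $1/10$. Finally, $N=2^{2^{k/2-1}}-1$ and $\eta=2^{-k^2}$, with $k$ of order $\varepsilon^{-1/6}$. This gives the stated bounds. $\square$

**Remark 5.7.** Since $f$ is linear, the lower bound also applies to the rule
$$\operatorname{dist}\big(0,\partial_\delta(\lambda\circ f)(x)+\partial_\delta(\mu\circ g)(x)\big)\le\varepsilon ,$$
which separates objective and constraint as in [13]. The entire gap between Proposition 3.3 and Theorem 5.6 comes from differentiating $\mu\circ g$ as one function.

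The single exponential in Theorem 4.2 is necessary as well.

**Theorem 5.8.** *For suitable absolute constants $c_0,\varepsilon_0>0$ and every $0<\varepsilon<\varepsilon_0$, there is a finite family of instances satisfying condition 1 of Theorem 5.6 with the following property. Suppose that a randomized method knows $K$ and, at each query, learns $f$ and the whole map $g$ on an arbitrarily small neighborhood. If it makes fewer than $\exp(c_0\varepsilon^{-1/6})$ queries, then on some instance it finds a $(1,\varepsilon)$-pair with probability at most $1/10$.*

*Proof.* Use Family II, with $\pi$ uniformly random, and fix the seed of a method making at most $N-1$ queries.

In a simulated run, answer the $j$-th query by replacing $y_i$ with $0$ for $i>j$ in every $T_\omega$ and in the weights $p_t^s$. Leave the functions $\phi_t^s$ unchanged, since in this family they do not depend on $\pi$.

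After this replacement, $T_{\omega(\nu)}$ vanishes whenever $\omega(\nu)>j$. The first $j$ letters of $\pi$ determine all ranks not exceeding $j$ and all hidden coordinates still in use. Hence the $j$-th answer depends only on these letters, and the $j$-th query depends only on the first $j-1$.

Define lucky queries as in the preceding proof. Except on an event of probability at most $NR^2/(\rho^2W)$, none is lucky, and the real and simulated runs coincide.

The simulated output is independent of the last letter of $\pi$. Its expected weight on the constraint $\pi$ is therefore at most $1/W$. By Lemma 5.5 and Markov's inequality, the success probability is at most

$$\frac{NR^2}{\rho^2W}+\frac1{\varepsilon W}.$$

This is at most $1/10$ for large $W$. Since $N=2^{k/2-1}-1$, averaging over the seed and over $\pi$ completes the proof. $\square$

## 6. Concluding Remarks

For Lipschitz problems on $\mathbb R^d$, every solid cone admits an adaptive finite discretization that yields the approximate scalarized multiplier rule. Its size can be bounded independently of the spaces and the cone, with no weak-interior or compactness assumption. With an inexact separation oracle, the worst-case size is doubly exponential in a power of the inverse accuracy. Full observation of the constraint removes exactly one exponential, and passing to the termwise rule removes both.

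Two quantitative questions remain. The exact powers of $1/\varepsilon$ are not determined. Also, for a separation oracle with tolerance zero, Theorems 3.1 and 5.8 place the query complexity only between singly and doubly exponential.

The lower bounds do not exclude faster methods in fixed dimension or for particular cones. We have not treated cones with empty interior, an additional set constraint, or data that are stable only at one point.

## References

[1] G. Bigi, R. Tomassini: Exact penalty methods with adaptive discretization for nonsmooth semi-infinite optimization, arXiv:2611.03920 (2026).

[2] D. Blackwell: An analog of the minimax theorem for vector payoffs, Pacific J. Math. 6 (1956) 1–8.

[3] J. W. Blankenship, J. E. Falk: Infinitely constrained optimization problems, J. Optim. Theory Appl. 19 (1976) 261–281.

[4] M. Bun, K. Nissim, U. Stemmer, S. Vadhan: Differentially private release and learning of threshold functions, Proc. FOCS (2015).

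[5] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford: Lower bounds for finding stationary points I, Math. Program. 184 (2020) 71–120.

[6] F. H. Clarke: *Optimization and Nonsmooth Analysis*, Wiley, New York (1983).

[7] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich: From external to swap regret 2.0, Proc. STOC (2024); arXiv:2310.19786.

[8] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, G. Ye: A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions, Adv. Neural Inf. Process. Syst. 35 (2022) 6692–6703.

[9] Y. Ding, Y.-X. Yuan: Exponential deterministic query complexity of Goldstein stationarity, arXiv:2609.38082 (2026).

[10] M. Fishelson, N. Golowich, M. Mohri, J. Schneider: High-dimensional calibration from swap regret, arXiv:2505.21460 (2025).

[11] A. A. Goldstein: Optimization of Lipschitz continuous functions, Math. Program. 13 (1977) 14–22.

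[12] B. Grimmer, Z. Jia: Goldstein stationarity in Lipschitz constrained optimization, arXiv:2310.03690 (2023).

[13] A. A. Khan, M. Sama: A multiplier rule for stable problems in vector optimization, J. Convex Anal. 19 (2012).

[14] G. Kornowski: The complexity of finding stationary points in nonsmooth nonconvex optimization, arXiv:2609.17780 (2026).

[15] B. Peng: High dimensional online calibration in polynomial time, preprint (2025).

[16] B. Peng, A. Rubinstein: Fast swap regret minimization and applications to approximate correlated equilibria, Proc. STOC (2024).

[17] E. M. Turan, J. Jäschke, R. Kannan: Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs, arXiv:2303.00219 (2023).

[18] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie: Complexity of finding stationary points of nonconvex nonsmooth functions, Proc. ICML (2020) 11173–11182.
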